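# Limits of the Inverse Extended Kalman Filter for Nearly Linear Systems: An Optimality Threshold and Cryptographic Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counter-adversarial systems use inverse filters to infer what an adversary's tracker believes. The inverse extended Kalman filter (I-EKF) does so by treating the gain of the adversary's EKF as a known parameter. We ask how far it can be improved. We consider well-conditioned Gaussian models of dimension at most $n$, with a known initial estimate and a sensor of full column rank. The Jacobians lie within a small $\eta$ of constant matrices, and linear actions are observed in noise of level at least $\tau\in(0,1]$. Put $S=\eta^2\min\{n,\tau^{-2}\}$. We prove that the I-EKF's mean-squared error is within a factor $1+O(S)$ of the optimum at all times. Whenever $S\to\infty$, we construct models in which the I-EKF loses any prescribed constant factor, with conditioning that depends only on that factor. If one-way functions secure against circuits exist and $S\ge n^\gamma$ for some $\gamma>0$, the models can be chosen so that no polynomial-size inverse filter asymptotically outperforms the I-EKF. An unconditional version holds for black-box filters. The examples are analyzed over a horizon that grows with $S$. In all of them, the forward EKF is within a factor $1+O(\eta^2)$ of optimal.

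**Index Terms.** Bayesian filtering, computational hardness, counter-adversarial systems, extended Kalman filter, inverse filtering.

## I. Introduction

In radar, navigation and cyber-physical security, an agent that is being tracked often needs to know how well it is being tracked. An *adversary* estimates the state of a *defender* and acts on that estimate. The defender knows its own trajectory, observes the actions in noise, and tries to recover the estimate. Krishnamurthy and Rangaswamy [2] solved this inverse filtering problem for linear Gaussian systems.

Singh, Chattopadhyay and Mishra [1] treated non-linear systems by introducing the I-EKF. The gain of an EKF depends on the estimates that the defender is trying to infer. The I-EKF evaluates this gain at its own estimates and then regards it as a given parameter. The analysis in [1] gives sufficient conditions for bounded error, and accuracy is assessed numerically against a recursive Cramér–Rao lower bound (RCRLB). Later work developed higher-order [3], unscented [4] and particle [5] inverse filters; see also [6]. The particle filter converges to the optimal inverse filter as the number of particles grows. These results leave open how much the I-EKF loses, and whether an efficient algorithm can recover the loss.

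More is known about forward filters. Picard [7] proved efficiency results for the EKF under small noise, and recent perturbation analyses include [8], [9]. He also showed that a state-dependent noise intensity can reveal unobserved coordinates [10]. That idea is relevant here because the adversary's gain multiplies the process noise of the inverse problem. On the computational side, the closest result we know is that of Gupta et al. [11], who derived the intractability of posterior sampling with diffusion priors from one-way functions. In our setting the hidden process must be the output of an EKF for an almost linear system, and the forward problem is provably easy.

Our contributions concern the nearly linear models of Definition 1, for small $\eta$.

**1) Near-optimality.** The I-EKF is within a factor $1+CS$ of the optimal inverse filter. The constant is independent of time and dimension.

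**2) Sharpness of the threshold.** For every sequence of parameters with $S\to\infty$, we construct models whose gain transmits the adversary's previous estimate to the defender. The I-EKF misses this signal and loses an arbitrarily large constant factor. The dynamics and the action map in these models are linear.

**3) Hardness of doing better.** The transmitted signal can be a cryptographic commitment. It then determines the estimate, but no polynomial-size filter can use it, provided that one-way functions exist and $S\ge n^\gamma$. Without any complexity assumption, a black-box filter needs $2^{S^{\Omega(1)}}$ model evaluations in the worst case to improve on the I-EKF.

The commitment is a variant of Naor's [12]. The near-optimality proof balances a one-step relative entropy error against a contraction, as Boyen and Koller [13] did for finite state spaces. Relative entropy was used to assess Kalman approximations in [14].

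Section II sets up the problem, and Section III gives the construction. Section IV states the results, and Section V summarizes them. Proofs are in the appendices.

Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the positive semidefinite order, and $\mathrm{KL}$ for relative entropy. Positive constants $c,C$ may change between lines. They depend only on the conditioning parameter $\kappa$ or, in the examples, on the nominal gain $\alpha$. The same holds for constants in $O(\cdot)$, which for matrices refers to the spectral norm.

## II. Desiderata for Optimal Inverse Filtering

The state $\mathbf x_k\in\mathbb R^d$, the adversary's measurement and the observed action satisfy

$$
\mathbf x_{k+1}=f(\mathbf x_k)+\mathbf w_k,\qquad
\mathbf y_k=h(\mathbf x_k)+\mathbf v_k,\qquad
\mathbf a_k=\mathbf G\hat{\mathbf x}_k+\boldsymbol\epsilon_k. \tag{1}
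$$

The noises are centered Gaussian vectors with covariances $\mathbf Q,\mathbf R,\boldsymbol\Sigma_\epsilon$. They are independent of each other, across time, and of $\mathbf x_0$.

### A. Forward filter

With $\mathbf F_k=\nabla f(\hat{\mathbf x}_k)$ and $\mathbf H_{k+1}=\nabla h(f(\hat{\mathbf x}_k))$, the adversary computes

$$
\begin{aligned}
\boldsymbol\Sigma_{k+1}^{-1}&=(\mathbf F_k\boldsymbol\Sigma_k\mathbf F_k^T+\mathbf Q)^{-1}+\mathbf H_{k+1}^T\mathbf R^{-1}\mathbf H_{k+1},\\
\mathbf K_{k+1}&=\boldsymbol\Sigma_{k+1}\mathbf H_{k+1}^T\mathbf R^{-1},
\end{aligned} \tag{2}
$$

$$
\hat{\mathbf x}_{k+1}=f(\hat{\mathbf x}_k)+\mathbf K_{k+1}\big(\mathbf y_{k+1}-h(f(\hat{\mathbf x}_k))\big). \tag{3}
$$

### B. Inverse filter

We use the two-step I-EKF of [1, Sec. III-C]. It runs (2) at its own estimates $\hat{\hat{\mathbf x}}_k$, and we mark the resulting matrices with an asterisk. With $\widetilde{\mathbf F}_k=(\mathbf I-\mathbf K^*_{k+1}\mathbf H^*_{k+1})\mathbf F^*_k$, its prediction is

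$$
\begin{aligned}
\hat{\hat{\mathbf x}}_{k+1|k}&=f(\hat{\hat{\mathbf x}}_k)+\mathbf K^*_{k+1}\big(h(\mathbf x_{k+1})-h(f(\hat{\hat{\mathbf x}}_k))\big),\\
\overline{\boldsymbol\Sigma}_{k+1|k}&=\widetilde{\mathbf F}_k\overline{\boldsymbol\Sigma}_k\widetilde{\mathbf F}_k^T+\mathbf K^*_{k+1}\mathbf R\mathbf K^{*T}_{k+1}.
\end{aligned} \tag{4}
$$

The usual Kalman update with $\mathbf a_{k+1}$ then gives $\hat{\hat{\mathbf x}}_{k+1}$ and $\overline{\boldsymbol\Sigma}_{k+1}$.

A general *inverse filter* is any estimator of $\hat{\mathbf x}_k$ from $(\mathbf x_{0:k},\mathbf a_{1:k})$. Let $\mathcal E_k^{\rm I}$ be the mean-squared error (MSE) of the I-EKF, and let $\mathcal E_k^{\rm opt}$ be the least MSE of any inverse filter.

**Definition 1 (Nearly linear models).** Let $\kappa\ge1$ and $0<\tau\le1$. A model belongs to $\mathcal M_\kappa(n,\eta,\tau)$ if $d\le n$ and there are matrices $\mathbf F,\mathbf H$ such that:

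1. $\|\mathbf F\|\le\kappa$, and the eigenvalues of $\mathbf Q$, $\mathbf R$ and $\mathbf H^T\mathbf H$ lie in $[\kappa^{-1},\kappa]$.
2. The maps $f,h$ are $C^1$, with $\|\nabla f-\mathbf F\|\le\eta$ and $\|\nabla h-\mathbf H\|\le\eta$ everywhere.
3. $\|\mathbf G\|\le1$ and $\boldsymbol\Sigma_\epsilon\succeq\tau^2\mathbf I$.
4. $\boldsymbol\Sigma_0=\boldsymbol\Sigma_0^*=\boldsymbol\Sigma$, the stationary filtering covariance of the linear model $(\mathbf F,\mathbf H,\mathbf Q,\mathbf R)$. The estimate $\hat{\mathbf x}_0$ is known, $\mathbf x_0\sim\mathcal N(\hat{\mathbf x}_0,\boldsymbol\Sigma)$, $\hat{\hat{\mathbf x}}_0=\hat{\mathbf x}_0$, and $\overline{\boldsymbol\Sigma}_0=\mathbf0$.

Our results are governed by

$$
S=\eta^2\min\{n,\tau^{-2}\}. \tag{5}
$$

## III. An EKF That Leaks Its Estimate

Fix $\alpha\in(0,1/2)$, and put $\mu=1-\alpha$ and $\kappa=\mu/\alpha^2$. Consider any sequence of triples $(n,\eta,\tau)$ with $S\to\infty$ and $\eta\le\eta_0(\alpha)$, where $\eta_0(\alpha)$ is sufficiently small. All limits refer to this sequence.

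Let $\lambda$ be the largest power of two not exceeding $S^{1/72}$. We have not optimized the exponents. Set

$$
\begin{gathered}
\delta=\lambda^{-6},\qquad \beta=\lambda^{-24},\qquad \omega=\lambda^{36}/\eta,\qquad r=\lceil\lambda^8/\eta^2\rceil,\\
L=\lambda(7\log_2\lambda-1),\qquad \ell=L+3\lambda,\qquad d=\lambda+\ell r.
\end{gathered}
$$

For large $\lambda$,

$$
d\le\lambda^{10}/\eta^2\le n,\qquad \omega\tau\le1,\qquad \tau\sqrt d\le\lambda^{-31}. \tag{6}
$$

### A. System model

Write a point of $\mathbb R^d$ as $(\mathbf u,\mathbf z)$. The $\lambda$ coordinates of $\mathbf u$ are *hidden*. The coordinates $z_{lj}$, with $1\le l\le\ell$ and $1\le j\le r$, are *carriers*. Superscripts $u$ and $z$ denote these blocks of other vectors and matrices.

Let $J_i$ be the integer nearest to $u_i/\delta$. The *seed* $\mathbf s(\mathbf u)\in\{0,1\}^\lambda$ lists the parities of the $J_i$. The *cell* of $u_i$ is the interval of length $2\delta$ on which $\lfloor J_i/2\rfloor$ is constant. The *message* $\mathbf b(\mathbf u)\in\{0,1\}^L$ lists the numbers $\lfloor J_i/2\rfloor$ modulo $\lambda^7/2$. It determines each $u_i$ modulo $\lambda$ to within $\delta$.

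A *code* is a map $\mathrm{Enc}:\{0,1\}^L\times\{0,1\}^\lambda\to\{0,1\}^\ell$. It is *decodable* if $\mathrm{Enc}(\mathbf b,\mathbf s)$ determines $\mathbf b$. The *plain code* pads $\mathbf b$ with zeros.

Choose a smooth, efficiently computable, 1-periodic cutoff $\chi:\mathbb R\to[0,1]$ with $|\chi'|\le C/\beta$. It vanishes near the half-integers and equals one at distance at least $\beta$ from them. Define

$$
\mathbf c(\mathbf u)=\mathrm{Enc}(\mathbf b(\mathbf u),\mathbf s(\mathbf u))\prod_{i=1}^\lambda\chi(u_i/\delta).
$$

This function is smooth, because the cutoff vanishes near every discontinuity of the first factor. The sensor is

$$
h^u(\mathbf u,\mathbf z)=\mathbf u,\qquad
h_{lj}(\mathbf u,\mathbf z)=z_{lj}+\frac{\eta}{2\omega}\,c_l(\mathbf u)\sin(\omega z_{lj}). \tag{7}
$$

The remaining data are

$$
f(\mathbf x)=\mathbf x,\quad \mathbf Q=\frac{\alpha^2}{\mu}\mathbf I,\quad \mathbf R=\mathbf I,\quad
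\mathbf G=[\,\mathbf0\ \ \mathbf I_{\ell r}\,],\quad \boldsymbol\Sigma_\epsilon=\tau^2\mathbf I,\quad \hat{\mathbf x}_0=\mathbf0.
$$

The nominal model has $\mathbf F=\mathbf H=\mathbf I$. Its stationary covariance and gain both equal $\alpha\mathbf I$.

### B. Forward filter

Call $\mathbf u$ *clear* if every $u_i/\delta$ is at distance more than $\beta$ from the half-integers. At a clear point, $\nabla h$ is diagonal. As long as its past hidden estimates are clear, the EKF therefore coincides with the following *decoupled filter*.

The hidden block is linear:

$$
\mathbf u^\circ_{k+1}=\mu\mathbf u^\circ_k+\alpha(\mathbf x^u_{k+1}+\mathbf v^u_{k+1}),\qquad
\mathbf c_k=\mathrm{Enc}(\mathbf b(\mathbf u_k^\circ),\mathbf s(\mathbf u_k^\circ)). \tag{8}
$$

Each carrier in group $l$ runs a scalar filter. With $K(\Pi,H)=\Pi H/(1+\Pi H^2)$ and $\Pi_0=\alpha/\mu$,

$$
\begin{aligned}
H_k&=1+\tfrac\eta2c_{k,l}\cos(\omega z_k),\\
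z_{k+1}&=z_k+K(\Pi_k,H_k)\Big(y_{k+1}-z_k-\frac{\eta}{2\omega}c_{k,l}\sin(\omega z_k)\Big),\\
\Pi_{k+1}&=\Pi_k/(1+\Pi_kH_k^2)+\alpha^2/\mu.
\end{aligned} \tag{9}
$$

Given the trajectory $\mathbf x$, we have $\mathbf u_k^\circ\sim\mathcal N(\bar{\mathbf u}_k,\alpha^2\rho_k\mathbf I)$, where

$$
\bar{\mathbf u}_0=\mathbf0,\qquad
\bar{\mathbf u}_{k+1}=\mu\bar{\mathbf u}_k+\alpha\mathbf x^u_{k+1},\qquad
\rho_k=\frac{1-\mu^{2k}}{1-\mu^2}. \tag{10}
$$

### C. Inverse filter

In (9), the bit $c_{k,l}$ modulates the size of the next carrier increment. Our *demodulating filter* computes, for $k\ge1$,

$$
T_{k,l}=\frac1r\sum_{j=1}^r\cos(\omega a_{k,lj})\,(a_{k+1,lj}-a_{k,lj})^2. \tag{11}
$$

It declares $c_{k,l}=1$ when $T_{k,l}>\eta\alpha^2(1-2\alpha)/8$, and decodes the resulting string. In each coordinate it takes the cell center that is consistent with the message and nearest to $\bar{\mathbf u}_k$. Call the result $\tilde{\mathbf u}_k$. If $k=0$ or the string is not a codeword, set $\tilde{\mathbf u}_k=\bar{\mathbf u}_k$. The estimate of $\hat{\mathbf x}_{k+1}$ is

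$$
\big(\mu\tilde{\mathbf u}_k+\alpha\mathbf x^u_{k+1},\ \mathbf a_{k+1}\big). \tag{12}
$$

For the plain code, this takes $O(d)$ elementary operations per step.

**Remark 1.** By (6) and (7), $\sup_{\mathbf x}\|h(\mathbf x)-\mathbf x\|\le\eta\lambda^{-31}$. Over $\lambda$ steps, the measurements are thus within relative entropy $\eta^2\lambda^{-61}$ of those of a linear sensor. The signal in (11) arises because the EKF differentiates $h$ to form its gain.

## IV. Performance Analyses

### A. Near-optimality of I-EKF

**Theorem 1.** For every $\kappa$ there are $\eta_0,C>0$ such that the following hold for every model in $\mathcal M_\kappa(n,\eta,\tau)$ with $\eta\le\eta_0$, and for every $k\ge1$.

1. The forward EKF and the I-EKF both have MSE at most $Cd$.
2. The forward EKF's MSE is at most $1+C\eta^2$ times the least MSE for estimating $\mathbf x_k$ from $\mathbf y_{1:k}$.
3. $\mathcal E_k^{\rm I}\le(1+CS)\,\mathcal E_k^{\rm opt}$.

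*Proof:* See Appendix A.

### B. Sharpness of the threshold

**Theorem 2.** In the setting of Section III, the model belongs to $\mathcal M_\kappa(n,\eta,\tau)$ for all large $\lambda$. Uniformly over decodable codes and $1\le k\le\lambda$,

$$
\mathcal E_k^{\rm opt}=(1+o(1))\lambda\alpha^2,\qquad
\mathcal E_k^{\rm I}=(1+o(1))\lambda\alpha^2\rho_k. \tag{13}
$$

The demodulating filter has MSE $(1+o(1))\mathcal E_k^{\rm opt}$.

*Proof:* See Appendix B.

At $k=\lambda$, the ratio in (13) tends to $1/(\alpha(2-\alpha))$, which is arbitrarily large for small $\alpha$. Thus $S\to0$ guarantees asymptotic optimality of the I-EKF, while every sequence with $S\to\infty$ admits a counterexample.

**Remark 2.** Suppose that the RCRLB for the inverse problem is computed from the additive-noise recursion, with the gain treated as a parameter as in [1]. This is the I-EKF's covariance recursion evaluated along the true forward estimates. In our example, its hidden block equals $\alpha^2\rho_k\mathbf I$ with probability tending to one. By (13), this benchmark is not a lower bound in general. The general bound of [18] is unaffected, since it accounts for the state dependence of the transition covariance.

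### C. Computational hardness

A *polynomial-size inverse filter* is a family of possibly randomized Boolean circuits of size $n^{O(1)}$. It receives $(\mathbf x_{0:k},\mathbf a_{1:k})$ in fixed-point form with $n^{O(1)}$ bits, and it may depend arbitrarily on the model and on $k$. This includes polynomial-time algorithms that are given the model.

We use the following result of Håstad, Impagliazzo, Levin and Luby [17]. Suppose that one-way functions secure against polynomial-size circuits exist. Then there is a polynomial-time map $\Gamma:\{0,1\}^\lambda\to\{0,1\}^\ell$ whose output on a uniform seed is distinguished from uniform, by any polynomial-size circuits, with advantage only $\lambda^{-\omega_\lambda}$ for some $\omega_\lambda\to\infty$.

**Theorem 3.** In the setting of Section III, assume that such one-way functions exist and that $S\ge n^\gamma$ for a fixed $\gamma>0$. There are decodable codes, computable by polynomial-size circuits, for which every polynomial-size inverse filter has MSE at least

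$$
(1-o(1))\,\mathcal E_k^{\rm I}=(1-o(1))\,\rho_k\,\mathcal E_k^{\rm opt}, \tag{14}
$$

uniformly for $1\le k\le\lambda$.

*Proof:* See Appendix C.

A *black-box inverse filter* knows all of Section III except the code. It receives exact data and has unlimited computing power, but it learns about $h$ only by evaluating $h$ or its derivatives at points of its choice. Sigma-point and particle filters access a model in this way.

**Theorem 4.** In the setting of Section III, consider a black-box inverse filter making at most $2^{\lambda/2}$ evaluations. For each $1\le k\le\lambda$, there is a decodable code for which its MSE is at least (14). The $o(1)$ term is independent of the filter and of $k$.

*Proof:* See Appendix C.

**Remark 3.** In Theorem 3 the adversary runs the standard EKF and has no secret key. The model is public, and the adversary's own measurement noise supplies the randomness of the commitment.

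## V. Summary

For the nearly linear models of Definition 1, the cost of treating the adversary's gain as a parameter is governed by $S$. When $S\to0$, no inverse filter asymptotically improves on the I-EKF. When $S\to\infty$, there are models in which the optimal filter improves on it by any prescribed constant factor. This improvement can be inaccessible to black-box filters and, under the assumptions of Theorem 3, to all polynomial-size filters.

The examples are worst-case constructions with oscillatory sensors, and we make no claim that typical sensors behave this way. The exact loss when $S$ is of order one remains open, as do non-linear action maps and rank-deficient sensors.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

Let $\mathbf K=\boldsymbol\Sigma\mathbf H^T\mathbf R^{-1}$ be the nominal gain.

**Lemma 1.** Run (2) from $\boldsymbol\Sigma$ with any Jacobians within $\eta\le\eta_0$ of $\mathbf F,\mathbf H$. Then $\boldsymbol\Sigma_k=\boldsymbol\Sigma+O(\eta)$ and $\mathbf K_k=\mathbf K+O(\eta)$. For $k\ge1$, the matrices $\boldsymbol\Sigma_k$ and $\mathbf K_k\mathbf R\mathbf K_k^T$, their starred versions, and $\overline{\boldsymbol\Sigma}_{k|k-1}$ all lie between $c\mathbf I$ and $C\mathbf I$.

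*Proof:* The stationary form of (2) gives

$$
\mathbf H^T\mathbf R^{-1}\mathbf H\preceq\boldsymbol\Sigma^{-1}\preceq\mathbf Q^{-1}+\mathbf H^T\mathbf R^{-1}\mathbf H.
$$

Hence $\boldsymbol\Sigma$ and $\boldsymbol\Pi=\mathbf F\boldsymbol\Sigma\mathbf F^T+\mathbf Q$ lie between $c\mathbf I$ and $C\mathbf I$. Also, $\mathbf F\boldsymbol\Sigma\mathbf F^T\preceq\theta\boldsymbol\Pi$ for some $\theta=\theta(\kappa)<1$.

Suppose that $\boldsymbol\Sigma_k$ lies between $(1\pm t)\boldsymbol\Sigma$, where $t\le1/2$. Then the predicted covariance lies between $(1\pm(\theta t+C_1\eta))\boldsymbol\Pi$. Similarly, $(\mathbf H_{k+1}^T\mathbf R^{-1}\mathbf H_{k+1})^{-1}$ lies between $1\pm C_1\eta$ times its nominal value. With $t=C_1\eta/(1-\theta)$, both are within the factors $1\pm t$. By (2), so is $\boldsymbol\Sigma_{k+1}$. Induction gives all assertions except the one about $\overline{\boldsymbol\Sigma}_{k|k-1}$.

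Its lower bound follows from (4). For its upper bound, the Joseph form of (2) gives

$$
\boldsymbol\Sigma^*_{k+1}\succeq\widetilde{\mathbf F}_k\boldsymbol\Sigma^*_k\widetilde{\mathbf F}_k^T+\mathbf K^*_{k+1}\mathbf R\mathbf K^{*T}_{k+1}.
$$

Comparison with (4) yields $\overline{\boldsymbol\Sigma}_k\preceq\overline{\boldsymbol\Sigma}_{k|k-1}\preceq\boldsymbol\Sigma^*_k$ by induction. ∎

**Lemma 2.** Under a law $\nu$, let $X\sim\mathcal N(\mathbf m,\mathbf P)$ and $X'\mid X\sim\mathcal N(\mathbf AX+\mathbf t,\mathbf W)$, with $\mathbf W\succ\mathbf0$. Suppose that $\mathbf{APA}^T\preceq\varrho(\mathbf{APA}^T+\mathbf W)$ with $\varrho<1$. For any law $\pi$ of $(X,X')$,

$$
\mathrm{KL}(\pi_{X'}\|\nu_{X'})\le\frac{1+\varrho}{2}\mathrm{KL}(\pi_X\|\nu_X)
+2\,\mathbb E_\pi\mathrm{KL}(\pi_{X'|X}\|\nu_{X'|X}).
$$

*Proof:* Nelson's hypercontractivity theorem [15], in its two-function form, states that

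$$
\mathbb E_\nu[\varphi(X)\psi(X')]\le\|\varphi\|_{L^p(\nu_X)}\|\psi\|_{L^q(\nu_{X'})}
$$

for jointly Gaussian vectors and $p,q\ge1$, whenever $(p-1)(q-1)$ is at least the largest squared canonical correlation. Here we may take $p=2$ and $q=1+\varrho$. We pass to entropy by a standard duality; see [16].

Call the three divergence terms in the statement $D'$, $D$ and $\varepsilon$, and assume that the last two are finite. Take $\varphi=(d\pi_X/d\nu_X)^{1/p}$ and $\psi=(d\pi_{X'}/d\nu_{X'})^{1/q}$, so that $\mathbb E_\nu[\varphi\psi]\le1$. The chain rule and the variational inequality for relative entropy give

$$
D+\varepsilon=\mathrm{KL}(\pi\|\nu)\ge\mathbb E_\pi\ln(\varphi\psi)-\ln\mathbb E_\nu[\varphi\psi]\ge\frac D2+\frac{D'}{1+\varrho}.
$$

Rearranging proves the claim. ∎

For a measurement $Y$, the chain rule gives

$$
\mathbb E_\pi\mathrm{KL}(\pi_{X|Y}\|\nu_{X|Y})\le\mathrm{KL}(\pi_X\|\nu_X)+\mathbb E_\pi\mathrm{KL}(\pi_{Y|X}\|\nu_{Y|X}). \tag{15}
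$$

Finally, let a law $\pi$ on $\mathbb R^d$ have mean $\mathbf m_\pi$ and covariance $\mathbf P_\pi$, and put $D=\mathrm{KL}(\pi\|\mathcal N(\mathbf m,\mathbf P))$. Since Gaussian laws maximize entropy for a given covariance,

$$
2D\ge(\mathbf m_\pi-\mathbf m)^T\mathbf P^{-1}(\mathbf m_\pi-\mathbf m)+\sum_i(t_i-1-\ln t_i),
$$

where the $t_i$ are the eigenvalues of $\mathbf P^{-1}\mathbf P_\pi$. Using $t-1-\ln t\ge\max\{0,\ t/2-\ln2,\ \ln2-t\}$, we obtain

$$
\begin{gathered}
\|\mathbf m_\pi-\mathbf m\|^2\le2\|\mathbf P\|D,\qquad
\mathbb E_\pi\|X-\mathbf m\|^2\le\|\mathbf P\|(4D+2d),\\
\operatorname{Tr}(\mathbf P^{-1}\mathbf P_\pi)\ge d\ln2-2D.
\end{gathered} \tag{16}
$$

### B. Forward filter

Let $D_k$ be the expected divergence of the exact posterior of $\mathbf x_k$ from $\mathcal N(\hat{\mathbf x}_k,\boldsymbol\Sigma_k)$. Define $D_{k+1|k}$ likewise for the predictions. Then $D_0=0$.

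Given $\mathbf y_{1:k}$, the next EKF step is exact for the linearized model. The true and linearized transition means differ by at most $2\eta\|\mathbf x_k-\hat{\mathbf x}_k\|$. The measurement means differ by at most $2\eta\|\mathbf x_{k+1}-f(\hat{\mathbf x}_k)\|$. The covariances agree in both cases.

By Lemma 1, Lemma 2 applies with $\varrho<1$ depending only on $\kappa$. Together with (15) and (16), it gives a constant $\vartheta<1$ such that

$$
\begin{aligned}
D_{k+1|k}&\le\vartheta D_k+C\eta^2(d+D_k),\\
D_{k+1}&\le D_{k+1|k}+C\eta^2(d+D_{k+1|k}).
\end{aligned}
$$

For small $\eta_0$, both divergences are therefore at most $C\eta^2d$ for all $k$. By (16), the filtering and prediction MSEs are at most $Cd$, and the optimal MSE is at least $cd$. The excess MSE is the mean-squared distance to the posterior mean, which is at most $C\eta^2d$. This proves the forward assertions.

### C. Inverse filter

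We may give the defender the whole trajectory $\mathbf x$, since future process noises are independent of everything up to time $k$. Let $\bar D_k$ be the expected divergence of the law of $\hat{\mathbf x}_k$ given $(\mathbf x,\mathbf a_{1:k})$ from $\mathcal N(\hat{\hat{\mathbf x}}_k,\overline{\boldsymbol\Sigma}_k)$. At $k=0$ these are the same point mass, so $\bar D_0=0$. Put $\mathbf e_k=\hat{\mathbf x}_k-\hat{\hat{\mathbf x}}_k$.

The I-EKF uses the transition law

$$
\mathcal N\big(\hat{\hat{\mathbf x}}_{k+1|k}+\widetilde{\mathbf F}_k\mathbf e_k,\ \mathbf K^*_{k+1}\mathbf R\mathbf K^{*T}_{k+1}\big).
$$

Given also the adversary's past, the true transition law is Gaussian with covariance $\mathbf K_{k+1}\mathbf R\mathbf K_{k+1}^T$. With $\phi=f-\mathbf K^*_{k+1}h\circ f$, the two means differ by

$$
(\mathbf K_{k+1}-\mathbf K^*_{k+1})\big(h(\mathbf x_{k+1})-h(f(\hat{\mathbf x}_k))\big)
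+\phi(\hat{\mathbf x}_k)-\phi(\hat{\hat{\mathbf x}}_k)-\nabla\phi(\hat{\hat{\mathbf x}}_k)\mathbf e_k.
$$

This vector has norm at most $C\eta(\|\mathbf x_{k+1}-f(\hat{\mathbf x}_k)\|+\|\mathbf e_k\|)$. The covariances differ by $O(\eta)$ and are bounded below, so they contribute at most $C\eta^2d$ to the Gaussian divergence. Averaging over the adversary's past cannot increase the divergence, by convexity.

The action model is exact. Lemma 2, (15), (16) and the forward prediction bound now give

$$
\bar D_{k+1}\le\vartheta\bar D_k+C\eta^2(d+\bar D_k).
$$

Thus $\bar D_k\le C\eta^2d$, and $\mathcal E_k^{\rm I}\le Cd$ by (16).

Put $\mathbf B=(\mathbf I+\mathbf G^T\boldsymbol\Sigma_\epsilon^{-1}\mathbf G)^{-1}$. Lemma 1 and the information form of the update imply $\overline{\boldsymbol\Sigma}_k\preceq C\mathbf B$. Hence (16) gives

$$
\mathcal E_k^{\rm I}-\mathcal E_k^{\rm opt}\le C\eta^2d\,\|\mathbf B\|.
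$$

To bound the optimum below, reveal the adversary's past up to time $k-1$. Estimating $\hat{\mathbf x}_k$ from $\mathbf a_k$ is then a linear Gaussian problem, so

$$
\mathcal E_k^{\rm opt}\ge\mathbb E\operatorname{Tr}\Big[\big((\mathbf K_k\mathbf R\mathbf K_k^T)^{-1}+\mathbf G^T\boldsymbol\Sigma_\epsilon^{-1}\mathbf G\big)^{-1}\Big]\ge c\operatorname{Tr}\mathbf B.
$$

Finally, $\|\mathbf B\|\le\operatorname{Tr}\mathbf B$ and $(\tau^2/2)\mathbf I\preceq\mathbf B\preceq\mathbf I$. Therefore $d\|\mathbf B\|/\operatorname{Tr}\mathbf B\le2\min\{n,\tau^{-2}\}$, which proves assertion 3. ∎

## Appendix B: Proof of Theorem 2

### A. Model bounds

The diagonal part of $\nabla h-\mathbf I$ has norm at most $\eta/2$. The only other non-zero block is $\nabla_{\mathbf u}h^z$. Since $\|\nabla c_l\|\le C\sqrt\lambda/(\beta\delta)$, its Frobenius norm is at most

$$
\frac{\eta}{2\omega}\sqrt d\,\frac{C\sqrt\lambda}{\beta\delta}\le C\eta\lambda^{-1/2}\le\eta/2
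$$

for large $\lambda$. Together with (6), this proves membership in $\mathcal M_\kappa(n,\eta,\tau)$.

Let $\mathcal A$ be the event that $\mathbf u_k^\circ$ and $\bar{\mathbf u}_k$ are clear for all $0\le k\le\lambda$. Both start at the clear point $\mathbf0$. For $k\ge1$, each of their coordinates is Gaussian with variance at least $c$. Such a variable lies within $\beta\delta$ of $\delta(\mathbb Z+\frac12)$ with probability at most $C\beta$. Hence

$$
\mathbb P(\mathcal A^c)\le C\lambda^2\beta=C\lambda^{-22}. \tag{17}
$$

On $\mathcal A$, the forward EKF equals the decoupled filter through time $\lambda$. By induction, all I-EKF covariances and Jacobians are also diagonal on $\mathcal A$. The actions then do not update its hidden block, which equals $\bar{\mathbf u}_k$.

### B. Error of I-EKF

We need moment bounds that also hold outside $\mathcal A$. Write $\hat{\mathbf x}_k=(\mathbf u_k,\mathbf z_k)$ and $\boldsymbol\xi_{k+1}=\mathbf y_{k+1}-h(\hat{\mathbf x}_k)$. By Lemma 1,

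$$
\|\mathbf x_{k+1}-\hat{\mathbf x}_{k+1}\|\le(\mu+C\eta)(\|\mathbf x_k-\hat{\mathbf x}_k\|+\|\mathbf w_k\|)+C\|\mathbf v_{k+1}\|.
$$

Thus $\|\boldsymbol\xi_k\|_{L^4}\le C\sqrt d$. Moreover,

$$
\mathbf u_{k+1}-\bar{\mathbf u}_{k+1}=\mu(\mathbf u_k-\bar{\mathbf u}_k)+\alpha\mathbf v^u_{k+1}+O(\eta\|\boldsymbol\xi_{k+1}\|).
$$

It follows from (6) that

$$
\|\mathbf u_k-\bar{\mathbf u}_k\|_{L^4}\le C(\sqrt\lambda+\eta\sqrt d)\le C\lambda^5. \tag{18}
$$

By (4), $\overline{\boldsymbol\Sigma}_{k+1|k}=\mu^2\overline{\boldsymbol\Sigma}_k+\alpha^2\mathbf I+O(\eta)$. The update multiplies the $uz$ block by $\tau^2(\overline{\boldsymbol\Sigma}^{zz}_{k+1|k}+\tau^2\mathbf I)^{-1}$, whose norm is at most $\min\{1,C\tau^2\}$. The $uz$ block therefore stays $O(\eta)$, and so does the hidden block of the I-EKF's update gain.

The prediction error $\mathbf e^-=\hat{\mathbf x}_{k+1}-\hat{\hat{\mathbf x}}_{k+1|k}$ and the updated error consequently satisfy

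$$
\begin{aligned}
\mathbf e^-&=\mu\mathbf e_k+\alpha\mathbf v_{k+1}+O\big(\eta(\|\mathbf e_k\|+\|\mathbf v_{k+1}\|+\|\boldsymbol\xi_{k+1}\|)\big),\\
\|\mathbf e^u_{k+1}\|&\le\|(\mathbf e^-)^u\|+C\eta(\|\mathbf e^-\|+\|\boldsymbol\epsilon_{k+1}\|),\\
\|\mathbf e^z_{k+1}\|&\le C\tau^2\|\mathbf e^-\|+\|\boldsymbol\epsilon_{k+1}\|.
\end{aligned}
$$

Since $\tau\le\eta$, these inequalities give

$$
\|\mathbf e_{k+1}\|_{L^4}\le(\mu+C\eta)\|\mathbf e_k\|_{L^4}+C(\sqrt\lambda+\eta\sqrt d).
$$

Hence $\|\mathbf e_k\|_{L^4}\le C(\sqrt\lambda+\eta\sqrt d)\le C\lambda^5$ and $\|\mathbf e_k^z\|_{L^2}\le C\tau\sqrt d=o(1)$.

By (17) and Cauchy–Schwarz, $\mathcal A^c$ contributes $O(\lambda^{-1})$ to $\mathcal E_k^{\rm I}$. On $\mathcal A$ we have $\mathbf e_k^u=\mathbf u_k^\circ-\bar{\mathbf u}_k$. The formula for $\mathcal E_k^{\rm I}$ now follows from (10).

### C. Recovery of the code bits

We work in the decoupled model and fix $k\ge1$. Condition on the hidden blocks of $\mathbf x$ and $\mathbf v$ at all times. The bits are then fixed and the carriers are independent. All expectations in this subsection are conditional, and all bounds are uniform in the conditioning.

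Consider one carrier in group $l$. The scalar case of Lemma 1 gives $\Pi_k=\alpha/\mu+O(\eta)$ and $K(\Pi_k,H_k)=\alpha+O(\eta)$. The innovation in (9) equals

$$
\zeta+O(\eta/\omega),\qquad \zeta=x_{k+1}+v_{k+1}-z_k.
$$

The recursion for $x_k-z_k$ is a contraction with Gaussian and bounded inputs. Hence $\mathbb E\zeta^4\le C$. Also $\mathbb E\zeta^2\ge1$, because $v_{k+1}$ is independent of $x_{k+1}-z_k$.

Since $\partial_HK(\alpha/\mu,1)=\alpha(1-2\alpha)$,

$$
K(\Pi_k,H_k)^2=K(\Pi_k,1)^2+\eta\alpha^2(1-2\alpha)c_{k,l}\cos(\omega z_k)+O(\eta^2). \tag{19}
$$

Now fix the trajectory and all noises except this carrier's $v_k$. Then $\Pi_k$ is fixed, while $z_k$ is Gaussian with variance between $c$ and $C$. One integration by parts in $z_k$, followed by averaging, gives

$$
\big|\mathbb E[K(\Pi_k,1)^2\zeta^2\cos(\omega z_k)]\big|+\big|\mathbb E[\zeta^2\cos(2\omega z_k)]\big|\le C/\omega. \tag{20}
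$$

In a summand of (11), replacing $(a_{k+1}-a_k)^2$ by $(z_{k+1}-z_k)^2$ changes the mean by $O(\tau)$. Averaging over $\epsilon_k$ then replaces $\cos(\omega a_k)$ by $e^{-\omega^2\tau^2/2}\cos(\omega z_k)$. Using (19), (20) and $2\cos^2t=1+\cos2t$, we obtain

$$
\mathbb ET_{k,l}=\tfrac12e^{-\omega^2\tau^2/2}\,\eta\alpha^2(1-2\alpha)\,c_{k,l}\,\mathbb E\zeta^2+O(\eta^2+\eta\lambda^{-36}).
$$

By (6), the first term is at least $\eta\alpha^2(1-2\alpha)/4$ when $c_{k,l}=1$. It vanishes when $c_{k,l}=0$. For small $\eta_0$ and large $\lambda$, the mean is therefore on the correct side of the decision threshold, by a margin of at least $c\eta$.

The variance of $T_{k,l}$ is at most $C/r$. By Chebyshev's inequality and a union bound, some bit is wrong with probability at most $C\ell/(r\eta^2)\le C\lambda^{-6}$.

### D. Optimal error

Fix $0\le k<\lambda$. Let $\mathcal B$ be the event that, in the decoupled model, some bit at time $k$ is wrong or some coordinate of $\mathbf u_k^\circ-\bar{\mathbf u}_k$ exceeds $\lambda/4$ in magnitude. For $k=0$, take $\mathcal B$ empty. Then $\mathbb P(\mathcal B)\le C\lambda^{-6}$.

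On $\mathcal A\setminus\mathcal B$, the hidden error of (12) is $\alpha\mathbf v^u_{k+1}+O(\delta\sqrt\lambda)$. This event contributes at most $(1+o(1))\lambda\alpha^2$ to the MSE.

We always have $\|\tilde{\mathbf u}_k-\bar{\mathbf u}_k\|\le\lambda^{3/2}$. By Cauchy–Schwarz, $\mathcal A\cap\mathcal B$ contributes at most $C\lambda^3\,\mathbb P(\mathcal B)^{1/2}=O(1)$. By (17) and (18), $\mathcal A^c$ contributes $o(1)$. The carriers contribute at most $d\tau^2=o(1)$. Thus the demodulating filter has MSE at most $(1+o(1))\lambda\alpha^2$.

For the reverse bound, suppose that $\mathbf u_0^\circ,\dots,\mathbf u_k^\circ$ are clear. This event has probability $1-o(1)$ and is independent of $\mathbf v^u_{k+1}$. On it, $\mathbf u_{k+1}$ contains the term $\alpha\mathbf v^u_{k+1}$, while the defender's data through time $k+1$ do not involve $\mathbf v^u_{k+1}$. Conditioning on all other variables gives $\mathcal E_{k+1}^{\rm opt}\ge(1-o(1))\lambda\alpha^2$. ∎

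## Appendix C: Proofs of Theorems 3 and 4

### A. The code

For a map $\Gamma:\{0,1\}^\lambda\to\{0,1\}^\ell$ and a binary $\ell\times L$ matrix $\mathbf M$, put

$$
\mathrm{Enc}(\mathbf b,\mathbf s)=\Gamma(\mathbf s)\oplus\mathbf{Mb}, \tag{21}
$$

with arithmetic modulo two. Decodability fails only if $\mathbf{Mb}=\Gamma(\mathbf s)\oplus\Gamma(\mathbf s')$ for some $\mathbf s,\mathbf s'$ and some $\mathbf b\ne\mathbf0$. For any fixed $\Gamma$ and uniform $\mathbf M$, this has probability at most $2^{2\lambda+L-\ell}=2^{-\lambda}$.

### B. Reduction to independent seeds

Fix $k\le\lambda$, and let $\mathbf U$ be a filter's estimate of $\mathbf u_k$. Its MSE is at least $\lambda\,\mathbb E\mathcal L$, where

$$
\mathcal L=\frac1\lambda\sum_{i=1}^\lambda\min\{(U_i-u_{k,i})^2,\lambda^2\}\in[0,\lambda^2].
$$

We modify the experiment in three steps.

*Experiment 1.* Generate the actions with the decoupled filter. In $\mathcal L$, replace $\mathbf u_k$ by the cell centers of $\mathbf u_k^\circ$. By (17), this changes $\mathbb E\mathcal L$ by at most $C\lambda^{-20}+2\lambda\delta$.

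*Experiment 2.* Keep the trajectory and the cells of $\mathbf u_1^\circ,\dots,\mathbf u_k^\circ$, but replace their seeds by independent uniform strings $\mathbf s_1,\dots,\mathbf s_k$.

To bound the change, let $p$ be the conditional density of $(\mathbf u_1^\circ,\dots,\mathbf u_k^\circ)$ given $\mathbf x$. By (8), it is Gaussian, and the diagonal entries of its precision matrix are at most $2/\alpha^2$. Hence $\|\partial_ip\|_{L^1}\le\sqrt2/\alpha$ for each of its $k\lambda$ coordinates.

Averaging $p$ over cells in coordinate $i$ changes it by at most $2\delta\|\partial_ip\|_{L^1}$ in $L^1$. These averaging operators are $L^1$ contractions, so averaging in all coordinates changes $p$ by at most $C\lambda^2\delta$. Under the averaged density, the cells have their original law and the parities are independent fair bits. Thus $\mathbb E\mathcal L$ changes by at most $C\lambda^4\delta=C\lambda^{-2}$.

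*Experiment 3.* In forming $\mathbf c_1,\dots,\mathbf c_k$, replace the strings $\Gamma(\mathbf s_i)$ by independent uniform strings. Leave the measurements $h(\mathbf x_i)+\mathbf v_i$ unchanged.

By (21), the $\mathbf c_i$ are now uniform and independent of the cells. The actions depend only on these strings, the fixed string $\mathbf c_0$, the trajectory and the carrier noises. Given $\mathbf x$ and the code, the estimate $\mathbf U$ is therefore independent of $\mathbf u_k^\circ$.

An interval of fixed length has greatest Gaussian mass when centered at the mean. Hence the expected truncated square loss for a Gaussian variable is minimized at its mean. Using (10), we conclude that in Experiment 3

$$
\mathbb E\mathcal L\ge\mathbb E\min\{\alpha^2\rho_kZ^2,\lambda^2\}-2\lambda\delta=\alpha^2\rho_k-o(1), \tag{22}
$$

where $Z\sim\mathcal N(0,1)$. All bounds so far are uniform over codes and filters. It remains to compare Experiments 2 and 3.

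### C. Polynomial-size filters

Let $\Gamma$ be the pseudorandom generator of Section IV-C, and fix $\mathbf M$ so that (21) is decodable. Since $S\ge n^\gamma$, the quantities $n$, $1/\eta$ and $\omega$ are polynomially bounded in $\lambda$.

Consider a distinguisher that receives $k$ strings, which are either independent outputs of $\Gamma$ or independent uniform strings. It samples the trajectory, the cells and the carrier noises. It uses the received strings as the masks in (21), runs (9), and applies the filter to the rounded data. It accepts with probability $\mathcal L/\lambda^2$. The two cases reproduce Experiments 2 and 3.

This procedure can be implemented by a polynomial-size circuit with error $O(2^{-\lambda})$. Indeed, outside an event of that probability, all sampled Gaussian variables are polynomially bounded. Each of the at most $\lambda$ recursion steps then has a polynomially bounded Lipschitz constant. Polynomially many working bits therefore give any prescribed polynomial number of correct bits. Every coordinate of $\mathbf x_i$, and of $\mathbf u_i^\circ$ and $\mathbf a_i$ for $i\ge1$, has density at most $C$. Sufficient working precision thus also reproduces the cell indices and rounded inputs, outside an event of probability $O(2^{-\lambda})$. The circuit stores $\mathbf M$, $k$ and enough digits of $\alpha,\eta,\tau$.

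Replacing the $k$ strings one at a time shows that the distinguisher's advantage decays faster than every inverse power of $\lambda$. The expected losses in Experiments 2 and 3 therefore differ by $o(1)$. This holds uniformly in $k$, since the circuit may store the worst $k$. Combining (22) with Theorem 2 proves Theorem 3. ∎

### D. Black-box filters

Choose $\Gamma$ uniformly among all maps, and choose $\mathbf M$ uniformly and independently. An evaluation of $h$ or any of its derivatives at one point involves $\Gamma$ at no more than one seed.

Sample the values of $\Gamma$ as they are needed. Experiments 2 and 3 can then be coupled to agree unless some $\mathbf s_i$ equals another $\mathbf s_j$, a seed used in some $h(\mathbf x_j)$, or a seed used in one of the filter's evaluations. In Experiment 3, the $\mathbf s_i$ are independent of the seeds of the last two kinds. The probability of such a coincidence is therefore at most

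$$
\lambda(2\lambda+2^{\lambda/2})2^{-\lambda}.
$$

By (22), the original expected loss, averaged over $(\Gamma,\mathbf M)$, is at least $\alpha^2\rho_k-o(1)$. Non-decodable codes contribute at most $\lambda^22^{-\lambda}$ to this average. Some decodable code therefore has $\mathbb E\mathcal L\ge\alpha^2\rho_k-o(1)$. Theorem 2 holds uniformly over decodable codes, so Theorem 4 follows. ∎
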